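# How Little Reserve Fuel: A Sharp Spectral Lower Bound on the Energy Cost of Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padmanabhan, Bakker, Dinkar and Ornik gave an upper bound on the extra energy needed to bring a controllable linear time-invariant system to the origin at time $t_f$, under a disturbance of amplitude at most $\overline w$ that is known in advance. We show how far such bounds can be lowered. Let $\tau$ be the peak group delay of an all-pass filter built from the eigenvalues of the system. From every initial state, the worst-case extra energy is at least $\kappa_p\overline w^2(1/t_f+1/\tau)^{-1}$ divided by the largest squared row norm of the input matrix. The explicit constant $\kappa_p\in(2/\pi,8/\pi^2]$ is optimal for every number $p$ of inputs. For every nonzero input matrix, spectrum and horizon, the bound is within a factor 8 of the infimum over systems and initial states. When the input matrix has full row rank, we also prove an upper bound of the same form for initial states tending to the origin. Without full row rank, no upper bound that ignores the eigenvectors exists.

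## I. Introduction

A vehicle that must arrive on time despite disturbances has to carry more energy than its nominal plan uses. An upper bound on this reserve tells a designer what is enough. A lower bound tells the designer when neither better analysis nor a redesign can reduce it.

Padmanabhan *et al.* [1] formulated this problem for $\dot x=Ax+Bu+w$ with amplitude-bounded $w$. They proved an upper bound involving $\int_0^{t_f}\|e^{At}\|_\infty\,dt$ and the inverse Gramian, and asked for tighter bounds and for the worst disturbance. Later work treats actuator loss in driftless and nonlinear systems [2], [3] and temporal logic tasks [4]. Related Gramian indices cover random and energy-bounded disturbances [5], [6]. For one time-discretized system, semidefinite relaxation [7] estimates the reserve numerically, but does not show how it depends on the dynamics. The eigenvalue-based lower bounds of [8], [9] concern transfers without disturbances.

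We show that one spectral quantity, the peak delay $\tau$, governs the reserve. Let $E_0$ be the worst-case extra energy that remains as the initial state tends to the origin, and let $\theta=(1/t_f+1/\tau)^{-1}$. Fix $B\ne0$, the horizon and the characteristic polynomial, and let $A$ range over the matrices with that polynomial for which $(A,B)$ is controllable. We prove

$$
\kappa_p\,\alpha\theta\le\inf_A\frac{E_0}{\overline w^2}\le8\alpha\theta,
\qquad
\frac{8}{\pi^2}\,\beta\theta\le\sup_A\frac{E_0}{\overline w^2}\le8\beta\theta. \tag{1}
$$

Here $\alpha$ and $\beta$ depend only on $B$, and $\beta$ is finite exactly when $B$ has full row rank. No stability assumption is needed. The constant $\kappa_p$ is optimal, and a square wave of one frequency achieves the lower bound. In contrast, the bound of [1] can exceed $E_0$ by an arbitrarily large factor, even with two states, $B=I$ and a fixed stable spectrum.

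The closest mathematical results come from function theory. Baranov and Zarouf [10] bounded the Wiener norm of a rational function by its $H^2$ norm, in terms of the degree and the pole nearest the unit circle. Auxemery, Borichev and Zarouf [11] proved that bound asymptotically sharp over the class. In control terms, this is the stable, discrete-time, infinite-horizon case with the worst pole configuration. Our inequality (12) is two-sided for each individual configuration, on every finite interval, with poles anywhere in the plane. To our knowledge, (1) and (12) are new.

Several tools are borrowed. Lemma 2 collects classical all-pass identities [12]. Lemma 3 adapts the derivation of the large sieve from Hilbert's inequality [13]. The sign rounding in Proposition 1 and the sphere example in Proposition 4 come from the little Grothendieck inequality [7], [14]. Lemma 4 is an explicit form of Dyakonov's Bernstein inequality [15], and (13) is an infinite-finite range inequality of the type studied in [16].

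Section II states the problem. Sections III and IV prove the lower and upper bounds, and Section V proves their sharpness. Section VI applies them to the metrics of [1] and to examples.

## II. Preliminaries

### A. Notation and Facts

The conjugate transpose of $M$ is $M^*$, and $\|M\|$ is its spectral norm. For a vector-valued function, $\|f\|_{\mathcal L_q(I)}=(\int_I\|f(t)\|_2^q\,dt)^{1/q}$. We omit $I$ when $I=[0,t_f]$, and write $\|f\|_+$ for $\|f\|_{\mathcal L_2(0,\infty)}$.

Let $\chi$ be a real monic polynomial of degree $n$. A *$\chi$-signal* is a real, possibly vector-valued, solution of $\chi(d/dt)f=0$. If $A$ has characteristic polynomial $\chi$, then $B^Te^{A^Tt}\xi$ is a $\chi$-signal. For each nonzero $b\in\mathbb R^n$, a companion matrix in a basis starting with $b$ gives such an $A$ with $(A,b)$ controllable. For any such controllable pair, $b^Te^{A^Tt}\xi$ runs through all scalar $\chi$-signals.

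For $W\succ0$ we have

$$
v^*W^{-1}v=\max_{\xi\ne0}\frac{|\xi^*v|^2}{\xi^*W\xi}. \tag{2}
$$

Hilbert's inequality [13] states that every finite matrix with entries $H_{jk}=1/(k-j)$ for $j\neq k$ and $H_{jj}=0$ satisfies $\|H\|\le\pi$.

For $p\ge2$, let $v$ be uniform on the unit sphere of $\mathbb R^p$, and put

$$
\kappa_p=p\,(\mathbb E|v_1|)^2=\frac p\pi\left(\frac{\Gamma(p/2)}{\Gamma((p+1)/2)}\right)^2,\qquad \kappa_1=\kappa_2=\frac8{\pi^2}.
$$

Then $\kappa_3=3/4$, and $\kappa_p$ decreases to $2/\pi$.

### B. Problem Formulation

As in [1], consider

$$
\dot x=Ax+Bu+w,\qquad x(0)=x_0,\qquad x(t_f)=0,
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, the pair $(A,B)$ is controllable, and $w$ is measurable with $\|w(t)\|_\infty\le\overline w$. The controller knows $w$ in advance, so our lower bounds also apply to controllers that reach the origin with less information.

We index $w$ by time-to-go, which does not change the admissible set, and write

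$$
W=\int_0^{t_f}e^{At}BB^Te^{A^Tt}dt,\qquad \mathcal R(w)=\int_0^{t_f}e^{At}w(t)\,dt.
$$

The nominal and worst-case minimum values of $\|u\|_{\mathcal L_2}^2$ are [1, Lemmas 1 and 2]

$$
E_N^*=\|W^{-1/2}e^{At_f}x_0\|_2^2,\qquad E_D^*=\sup_w\|W^{-1/2}(e^{At_f}x_0+\mathcal R(w))\|_2^2 .
$$

**Definition 1 (Reserve).** Let $\mathcal E(w)=\mathcal R(w)^TW^{-1}\mathcal R(w)$. The *reserve* is $E_0=\sup_w\mathcal E(w)$.

**Definition 2 (Peak Delay).** Let $\lambda_1,\dots,\lambda_n$ be the roots of the characteristic polynomial $\chi$ of $A$. If none lies on the imaginary axis, set

$$
d(\omega)=\sum_{k=1}^n\frac{2|\operatorname{Re}\lambda_k|}{|i\omega-\lambda_k|^2},\qquad \tau=\max_{\omega\in\mathbb R}d(\omega),
$$

and call a maximizer a *peak frequency*. If $i\omega$ is a root, set $\tau=\infty$ and call $\omega$ a peak frequency. In both cases, $\theta=(1/t_f+1/\tau)^{-1}$.

The function $d$ is the group delay of the all-pass filter whose poles are the $\lambda_k$, reflected into the left half-plane where necessary. For a real spectrum, $0$ is a peak frequency and $\tau=2\sum_k1/|\lambda_k|$.

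**Definition 3 (Actuation Constants).** With $b_m^T$ denoting the rows of $B$, set

$$
\alpha=\min_{\eta\ne0}\frac{\|\eta\|_1^2}{\|B^T\eta\|_2^2}=\frac1{\max_m\|b_m\|_2^2},\qquad
\beta=\sup_{\eta\ne0}\frac{\|\eta\|_1^2}{\|B^T\eta\|_2^2}.
$$

If $\operatorname{rank}B=n$, then $\beta\le n/\lambda_{\min}(BB^T)$. Otherwise $\beta=\infty$.

**Lemma 1.** *For every $x_0$,*

$$
E_N^*+E_0\le E_D^*\le\left(\sqrt{E_N^*}+\sqrt{E_0}\right)^2. \tag{3}
$$

*In particular, $E_0=\inf_{x_0\neq0}(E_D^*-E_N^*)$. Moreover,*

$$
E_0=\overline w^2\max_{\xi\ne0}\frac{\left(\int_0^{t_f}\|e^{A^Tt}\xi\|_1\,dt\right)^2}{\int_0^{t_f}\|B^Te^{A^Tt}\xi\|_2^2\,dt}. \tag{4}
$$

*Proof.* The energies for $w$ and $-w$ have average $E_N^*+\mathcal E(w)$, which gives the left side of (3). The right side is the triangle inequality. For (4), apply (2) to $\mathcal R(w)$ and use $\sup_w\xi^T\mathcal R(w)=\overline w\int_0^{t_f}\|e^{A^Tt}\xi\|_1dt$. ∎

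## III. A Lower Bound on the Reserve

We first bound the cost of sinusoids that enter through $B$. We then convert those sinusoids into admissible square waves.

**Lemma 2 (All-Pass Coordinates).** *Suppose $\tau<\infty$. After a real change of state coordinates, $X(\omega)=(i\omega I-A)^{-1}B$ satisfies*

$$
\operatorname{tr}X(\omega)^*X(\omega)=d(\omega), \tag{5}
$$

$$
i(\nu-\omega)X(\omega)^*X(\nu)=S_-(\omega)^*S_-(\nu)-S_+(\omega)^*S_+(\nu) \tag{6}
$$

*for all real $\omega,\nu$, where the $p\times p$ matrices $S_\pm(\omega)$ are unitary. If $A$ is Hurwitz, then $A+A^T=-BB^T$ in these coordinates.*

*Proof.* Write $A=\operatorname{diag}(A_+,A_-)$ with $A_+$ and $-A_-$ Hurwitz, and split $B$ into $B_+$ and $B_-$ accordingly. For $s=\pm1$, the pair $(sA_s,B_s)$ is controllable. Choose coordinates in which its infinite-horizon Gramian is the identity, so that $A_s+A_s^T=-sB_sB_s^T$.

Fix $s$, and put $G_\omega=(i\omega I-A_s)^{-1}$ and $X_s(\omega)=G_\omega B_s$. Then

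$$
(G_\omega^*)^{-1}+G_\nu^{-1}=i(\nu-\omega)I+sB_sB_s^T. \tag{7}
$$

Take $\nu=\omega$ and multiply by $G_\omega$ on the left and $G_\omega^*$ on the right. This gives $X_sX_s^*=s(G_\omega+G_\omega^*)$. Taking traces and summing over $s$ proves (5).

Next let $S_s(\omega)=I-sB_s^TG_\omega B_s$, with $S_s=I$ for an empty block. Multiplying (7) by $B_s^TG_\omega^*$ on the left and $G_\nu B_s$ on the right gives

$$
S_s(\omega)^*S_s(\nu)=I-s\,i(\nu-\omega)X_s(\omega)^*X_s(\nu).
$$

The case $\nu=\omega$ shows unitarity. Subtracting the identities for the two signs proves (6). ∎

The next lemma carries (5) to a finite horizon, where the stable and unstable modes are coupled through $W$.

**Lemma 3 (Cost of Sinusoids).** *Let $Z(\omega)=\int_0^{t_f}e^{-i\omega t}e^{At}B\,dt$. At a peak frequency $\omega$,*

$$
\operatorname{tr}Z(\omega)^*W^{-1}Z(\omega)\ge\theta. \tag{8}
$$

*Proof.* If $\tau=\infty$, choose $\xi\neq0$ with $\xi^*A=i\omega\xi^*$. Then $\xi^*Z(\omega)=t_f\xi^*B$ and $\xi^*W\xi=t_f\|B^T\xi\|_2^2$. Applying (2) to each column of $Z(\omega)$ shows that the trace is at least $t_f=\theta$.

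Now let $\tau<\infty$. The left side of (8) does not depend on the state coordinates, so we use those of Lemma 2. For $j\in\mathbb Z$, put $\omega_j=\omega+2\pi j/t_f$ and $X_j=X(\omega_j)$. Consider the block matrix $Q=(X_j^*X_k)_{|j|,|k|\le J}$.

By (5), the diagonal blocks of $Q$ have norm at most $\tau$. By (6), its off-diagonal part is

$$
\frac{t_f}{2\pi i}\left[D_-^*(H\otimes I_p)D_--D_+^*(H\otimes I_p)D_+\right],\qquad D_\pm=\operatorname{diag}(S_\pm(\omega_j)).
$$

The matrices $D_\pm$ are unitary, so Hilbert's inequality bounds this part by $t_f$. Hence

$$
\Big\|\sum_{|j|\le J}X_jX_j^*\Big\|=\|Q\|\le\tau+t_f\qquad\text{for every }J.
$$

Direct integration gives $Z(\omega_j)=MX_j$, where $M=I-e^{-i\omega t_f}e^{At_f}$ is invertible and independent of $j$. The functions $e^{i\omega_jt}/\sqrt{t_f}$ form an orthonormal basis of $\mathcal L_2$. Parseval's identity therefore gives

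$$
W=\frac1{t_f}\sum_{j\in\mathbb Z}MX_jX_j^*M^*\preceq\frac{\tau+t_f}{t_f}MM^*.
$$

Thus $M^*W^{-1}M\succeq\frac{t_f}{\tau+t_f}I$. By (5), the trace in (8) is at least $\frac{t_f}{\tau+t_f}d(\omega)=\theta$. ∎

**Proposition 1 (Lower Bound).** *For every controllable $(A,B)$, every $t_f>0$ and every $x_0$,*

$$
E_D^*-E_N^*\ \ge\ E_0\ \ge\ \kappa_p\,\alpha\,\overline w^2\,\theta. \tag{9}
$$

*At any peak frequency $\omega$, some disturbance $w_m(t)=a_m\operatorname{sign}\cos(\omega t+\phi_m)$ with $0\le a_m\le\overline w$ has $\mathcal E(w)\ge\kappa_p\alpha\overline w^2\theta$.*

*Proof.* If $p=1$, append a zero column to $B$. We may thus assume $p\ge2$. Let $\zeta_1,\zeta_2$ be the first two columns of a uniformly random $p\times p$ orthogonal matrix, multiplied by $\sqrt p$. Then $\mathbb E\,\zeta_j\zeta_k^T=\delta_{jk}I$. Put

$$
\zeta(t)=\zeta_1\cos\omega t+\zeta_2\sin\omega t,\qquad \zeta^\perp(t)=-\zeta_1\sin\omega t+\zeta_2\cos\omega t.
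$$

For each $t$, both pairs $(\zeta(t),\pm\zeta^\perp(t))$ have the law of $(\zeta_1,\zeta_2)$. Since $\mathcal R(B\zeta)=(\operatorname{Re}Z(\omega))\zeta_1-(\operatorname{Im}Z(\omega))\zeta_2$, Lemma 3 gives

$$
\mathbb E\,\mathcal E(B\zeta)=\operatorname{tr}Z(\omega)^*W^{-1}Z(\omega)\ge\theta.
$$

Define $w_m(t)=\overline w\sqrt\alpha\,\|b_m\|_2\operatorname{sign}(b_m^T\zeta(t))$. This disturbance is admissible and has the stated form. Rotation invariance gives $\mathbb E[w_m(t)\zeta(t)]=a\,b_m$, where $a=\overline w\sqrt{\alpha\kappa_p}$.

The residual $r(t)=w(t)-aB\zeta(t)$ therefore satisfies $\mathbb E[r(t)\zeta(t)^T]=0$. It is a function of $\zeta(t)$, so symmetry also gives $\mathbb E[r(t)\zeta^\perp(t)^T]=0$. Hence $\mathbb E[r(t)\zeta_j^T]=0$ for $j=1,2$, and the cross term in $\mathbb E\,\mathcal E(aB\zeta+r)$ vanishes:

$$
\mathbb E\,\mathcal E(w)=a^2\,\mathbb E\,\mathcal E(B\zeta)+\mathbb E\,\mathcal E(r)\ge a^2\theta.
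$$

Some realization of $w$ does at least as well as this average. The first inequality in (9) is (3). ∎

## IV. An Upper Bound for Fully Actuated Systems

The upper bound rests on the fact that a decaying $\chi$-signal has most of its energy within a time of order $\tau$.

**Lemma 4 (Concentration).** *Let $\chi$ be Hurwitz with peak delay at most $\tau$. Every $\chi$-signal satisfies*

$$
\|(t-\tau/2)f\|_+\le(\tau/2)\,\|f\|_+. \tag{10}
$$

*Consequently, $\|f\|_{\mathcal L_1(0,\infty)}^2\le\frac73\tau\|f\|_+^2$ and $\|f\|_{\mathcal L_2(7\tau/2,\infty)}\le\frac16\|f\|_+$.*

*Proof.* Inequality (10) is equivalent to $\int_0^\infty t^2\|f\|_2^2\,dt\le\tau\int_0^\infty t\|f\|_2^2\,dt$, so it suffices to treat scalar $f$. Write $f=b^Ty$ with $y(t)=e^{A^Tt}\xi$, where $(A,b)$ is controllable and in the coordinates of Lemma 2.

Since $\frac d{dt}\|y\|_2^2=-f^2$, integration by parts gives $\|y\|_+^2=\int_0^\infty tf^2dt$. The one-sided Fourier transform of $tf(t)$ is

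$$
b^T(i\omega I-A^T)^{-2}\xi=X(\omega)^T\hat y(\omega).
$$

By (5), $\|X(\omega)\|_2^2\le\tau$. Plancherel's theorem gives $\|tf\|_+^2\le\tau\|y\|_+^2$, which proves (10).

The Cauchy–Schwarz inequality with weight $(t-\tau/2)^2+4\tau^2/9$ now gives

$$
\|f\|_{\mathcal L_1(0,\infty)}^2\le\frac3{2\tau}\left(\frac\pi2+\arctan\frac34\right)\frac{25\tau^2}{36}\|f\|_+^2\le2.31\,\tau\|f\|_+^2 .
$$

The tail estimate follows from (10), because $t-\tau/2\ge3\tau$ for $t\ge7\tau/2$. ∎

**Lemma 5.** *For any real monic $\chi$ with peak delay $\tau$, every $\chi$-signal satisfies $\|f\|_{\mathcal L_1}^2\le\min\{t_f,7\tau\}\,\|f\|_{\mathcal L_2}^2$.*

*Proof.* The factor $t_f$ comes from Cauchy–Schwarz, so assume $t_f>7\tau$. Separate the stable and unstable modes by writing $f(t)=g(t)+h(t_f-t)$. Each of $g,h$ is either zero or a signal of a Hurwitz polynomial with peak delay at most $\tau$. Put $\rho^2=\|g\|_+^2+\|h\|_+^2$. Lemma 4 gives

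$$
\|f\|_{\mathcal L_1}^2\le\tfrac73\tau(\|g\|_++\|h\|_+)^2\le\tfrac{14}3\tau\rho^2 .
$$

Let $f_1$ equal $g(t)$ on $[0,t_f/2]$ and $h(t_f-t)$ on $(t_f/2,t_f]$. The tail estimate gives $\|f_1\|_{\mathcal L_2}^2\ge\frac{35}{36}\rho^2$ and $\|f-f_1\|_{\mathcal L_2}^2\le\frac1{36}\rho^2$. Therefore

$$
\|f\|_{\mathcal L_2}^2\ge\tfrac1{36}(\sqrt{35}-1)^2\rho^2\ge\tfrac23\rho^2 .
$$

The two displays give the factor $7\tau$. ∎

**Proposition 2 (Upper Bound).** *If $\operatorname{rank}B=n$, then for every $A$ and $t_f$,*

$$
E_0\le\beta\,\overline w^2\min\{t_f,7\tau\}\le8\beta\,\overline w^2\theta. \tag{11}
$$

*Proof.* In (4), use $\|e^{A^Tt}\xi\|_1\le\sqrt\beta\,\|B^Te^{A^Tt}\xi\|_2$ and apply Lemma 5 to $B^Te^{A^Tt}\xi$. For the second inequality, note that $\min\{t_f,7\tau\}(1/t_f+1/\tau)\le1+7$. ∎

*Remark 1.* When $\operatorname{rank}B=n$, the square wave of Proposition 1 attains the reserve up to the factor $8\beta/(\kappa_p\alpha)$, which does not depend on $A$ or $t_f$. For a real spectrum this disturbance can be taken constant. This is an approximate answer, near the origin, to the question in [1] about the worst disturbance.

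## V. Sharpness of the Bounds

Our constructions keep $B$ and the spectrum fixed and change only the eigenvectors.

**Lemma 6.** *Let $\Pi^2=\Pi$, and let $(A_0,\Pi B)$ be controllable. Put $P_\varepsilon=\Pi+\varepsilon(I-\Pi)$ and $A_\varepsilon=P_\varepsilon^{-1}A_0P_\varepsilon$. Then $(A_\varepsilon,B)$ is controllable for small $\varepsilon>0$, and as $\varepsilon\to0$ its reserve tends to*

$$
\overline w^2\max_{\xi\ne0}\frac{\left(\int_0^{t_f}\|\Pi^Te^{A_0^Tt}\xi\|_1\,dt\right)^2}{\int_0^{t_f}\|B^T\Pi^Te^{A_0^Tt}\xi\|_2^2\,dt}.
$$

*Proof.* We have $e^{A_\varepsilon^Tt}P_\varepsilon^T=P_\varepsilon^Te^{A_0^Tt}$. Substituting $P_\varepsilon^T\xi$ for $\xi$ in (4) gives the displayed expression with $P_\varepsilon$ in place of $\Pi$. The numerator and denominator converge uniformly on the unit sphere, where the limiting denominator is positive. This proves both claims. ∎

**Proposition 3 (Range of the Reserve).** *Fix a real monic $\chi$ of degree $n$, a nonzero $B\in\mathbb R^{n\times p}$ and $t_f>0$. Let $N$ be the maximum of $\|f\|_{\mathcal L_1}^2/\|f\|_{\mathcal L_2}^2$ over nonzero scalar $\chi$-signals. Then*

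$$
\frac8{\pi^2}\,\theta\le N\le8\theta. \tag{12}
$$

*Over all $A$ with characteristic polynomial $\chi$ and $(A,B)$ controllable,*

$$
\inf_AE_0\le\alpha\overline w^2N,\qquad\sup_AE_0\ge\beta\overline w^2N.
$$

*The first of these is an equality when $p=1$. All four inequalities in (1) hold.*

*Proof.* Take $\eta$ with $B^T\eta\ne0$, and put $b=\eta/\|\eta\|_2^2$ and $\Pi=b\eta^T$. Choose $A_0$ with characteristic polynomial $\chi$ and $(A_0,b)$ controllable. Then $(A_0,\Pi B)$ is controllable, and $\Pi^Te^{A_0^Tt}\xi=f(t)\eta$, where $f$ runs through all scalar $\chi$-signals. The limit in Lemma 6 is therefore

$$
\overline w^2\,\frac{\|\eta\|_1^2}{\|B^T\eta\|_2^2}\,N .
$$

Optimizing over $\eta$ gives the bounds on the infimum and supremum. When $\operatorname{rank}B<n$, we let $\eta$ approach a nonzero vector of $\ker B^T$, and the supremum is infinite.

If $p=1$, inserting $\|e^{A^Tt}\xi\|_1\ge\sqrt\alpha\,|B^Te^{A^Tt}\xi|$ into (4) gives $E_0\ge\alpha\overline w^2N$, which proves the equality. Since $N$ does not depend on $B$, Proposition 1 with $p=1$ gives $N\ge\kappa_1\theta$. Lemma 5 gives $N\le8\theta$. Together with (9) and (11), these bounds prove (1). ∎

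**Proposition 4 (Optimal Constant).** *For each $p\ge1$, the infimum of $E_0/(\alpha\overline w^2\theta)$ over all horizons and all controllable systems with $p$ inputs equals $\kappa_p$.*

*Proof.* By Proposition 1, we only need examples.

*Case $p=1$.* Take $\chi(s)=(s+1)^2+\nu^2$, so that $\tau\ge2$. The scalar $\chi$-signals are multiples of $f=e^{-t}\cos(\nu t+\phi)$. As $\nu\to\infty$, uniformly in $\phi$,

$$
\|f\|_{\mathcal L_1}\to\tfrac2\pi(1-e^{-t_f}),\qquad\|f\|_{\mathcal L_2}^2\to\tfrac14(1-e^{-2t_f}).
$$

Thus $N\to\frac{16}{\pi^2}\tanh(t_f/2)$, while $\theta\ge2t_f/(t_f+2)$. Apply Proposition 3 and let $t_f\to\infty$.

*Case $p\ge2$.* Draw the $n$ rows of $B$ independently and uniformly from the unit sphere. As $n\to\infty$, the law of large numbers gives $\frac pnB^TB\to I$ and $\frac1n\|By\|_1\to\sqrt{\kappa_p/p}$ for unit vectors $y$. The latter functions of $y$ are 1-Lipschitz, so their convergence is uniform. Given $\delta>0$, we can therefore fix $n>p$ and a matrix $B$ of rank $p$ with $\alpha=1$ and

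$$
\|B(B^TB)^{-1}y\|_1^2\le(1+\delta)\,p\kappa_p\|y\|_2^2\qquad\text{for all }y .
$$

Fix a controllable pair $(F,C)$ with $n-p$ states, $p$ inputs and $F$ Hurwitz. For large $\nu$, the pair

$$
\left(\begin{bmatrix}-I_p&0\\0&\nu F\end{bmatrix},\ \begin{bmatrix}I_p\\C\end{bmatrix}\right)
$$

is controllable, because its two blocks are controllable and have disjoint spectra. Its input matrix has rank $p$, so it is similar to a pair $(A_0,B)$. Its peak delay is at least $d(0)\ge2p$.

Apply Lemma 6 with $\Pi=B(B^TB)^{-1}B^T$. The limiting reserve is at most $\overline w^2(1+\delta)p\kappa_p\max_f\|f\|_{\mathcal L_1}^2/\|f\|_{\mathcal L_2}^2$, where the maximum is over

$$
f(t)=e^{-t}y+\sqrt\nu\,C^Te^{\nu F^Tt}z,\qquad\|y\|_2^2+\|z\|_2^2=1 .
$$

Let $W_F\succ0$ be the infinite-horizon Gramian of $(F,C)$. As $\nu\to\infty$, uniformly in $(y,z)$,

$$
\|f\|_{\mathcal L_1}\to(1-e^{-t_f})\|y\|_2,\qquad\|f\|_{\mathcal L_2}^2\to\tfrac12(1-e^{-2t_f})\|y\|_2^2+z^TW_Fz .
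$$

The maximum thus tends to $2\tanh(t_f/2)$, while $\theta\ge2pt_f/(t_f+2p)$. Letting $t_f\to\infty$ and then $\delta\to0$ completes the proof. ∎

We do not claim that the constant 8 is optimal. When many stable real modes contribute to $\tau$, however, the constants can be found exactly in the limit.

**Proposition 5 (Many Real Modes).** *Let all roots of $\chi$ be real and negative, and put $\sigma=\min_k|\lambda_k|$. As $\sigma\tau\to\infty$, uniformly in $t_f$ and $B$,*

$$
\inf_AE_0=(1+o(1))\,\alpha\overline w^2\min\{t_f,\tau\}\quad\text{if }p=1,
$$

$$
\sup_AE_0=(1+o(1))\,\beta\overline w^2\min\{t_f,\tau\}\quad\text{if }\operatorname{rank}B=n .
$$

*Proof.* By Proposition 3 and the proof of Proposition 2, two facts suffice. Lemma 5 must hold with the factor $(1+o(1))\min\{t_f,\tau\}$, and $N$ must be at least $(1-o(1))\min\{t_f,\tau\}$.

Put $\mu=(\sigma\tau)^{1/3}\ge2$, $\varepsilon=\sigma/\mu$ and $t_1=(1+1/\mu)\tau$, so that $\varepsilon\tau=\mu^2$. A scalar $\chi$-signal $f$ has Laplace transform $q(s)/\chi(s)$ with $\deg q<n$. The function $q(s)/\chi(-s)$ is the transform of a function $h$ supported on $t\le0$, whose $\mathcal L_2(\mathbb R)$ norm is $\|f\|_+$. On the line $\operatorname{Re}s=-\varepsilon$, the inequality $\log\frac{1+x}{1-x}\le\frac{2x}{1-x^2}$ gives

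$$
\left|\frac{\chi(-s)}{\chi(s)}\right|\le\prod_k\frac{|\lambda_k|+\varepsilon}{|\lambda_k|-\varepsilon}\le\exp\frac{\varepsilon\tau}{1-\mu^{-2}}\le e^{\varepsilon\tau+2}.
$$

Since $|e^{\varepsilon t}h|\le|h|$, Plancherel's theorem on this line gives

$$
\|e^{\varepsilon(t-\tau)}f\|_+\le e^2\|f\|_+. \tag{13}
$$

This extends to vector signals by summing squares. As $\varepsilon(t_1-\tau)=\mu$ and $1/(2\varepsilon)\le\tau$, it implies

$$
\|f\|_{\mathcal L_2(t_1,\infty)}\le e^{2-\mu}\|f\|_+,\qquad\|f\|_{\mathcal L_1(t_1,\infty)}\le e^{2-\mu}\sqrt\tau\,\|f\|_+. \tag{14}
$$

For $t_f\ge t_1$, the first fact follows from (14) and Cauchy–Schwarz on $[0,t_1]$. For $t_f<t_1$, it follows from Cauchy–Schwarz alone.

For the second fact, take $(A,b)$ as in Lemma 4 and let $g(t)=b^Te^{A^Tt}X(0)$. By (5), $\int_0^\infty g\,dt=\|g\|_+^2=d(0)=\tau$. By (14), $\int_0^{t_1}g\,dt=(1+o(1))\tau$. This settles the case $t_f\ge t_1$, and also gives

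$$
\int_0^{t_1}(1-g)^2dt\le t_1-2(1+o(1))\tau+\tau=o(\tau).
$$

If $t_f<t_1$, then $[0,t_1]$ contains at least $t_1/(2t_f)$ non-overlapping intervals of length $t_f$. On one of them, $\int(1-g)^2dt=o(1)\,t_f$. The corresponding translate of $g$ is a $\chi$-signal, and it shows $N\ge(1-o(1))t_f$. ∎

## VI. Metrics and Examples

The metrics of [1] are $r_A=\sup_{\|x_0\|_2\le R}(E_D^*-E_N^*)$ and $r_M=\inf_{\|x_0\|_2\ge R}E_N^*/E_D^*$. Let $l$ and $L$ be the smallest and largest eigenvalues of $e^{A^Tt_f}W^{-1}e^{At_f}$. For every controllable system, (9) gives

$$
r_A\ge\kappa_p\alpha\overline w^2\theta,\qquad r_M\le\frac{lR^2}{lR^2+\kappa_p\alpha\overline w^2\theta}.
$$

No improvement of [1, Propositions 2 and 3] can pass these values. If $\operatorname{rank}B=n$, put $\overline E=\beta\overline w^2\min\{t_f,7\tau\}$. Then (3) and (11) give

$$
r_A\le\overline E+2R\sqrt{L\overline E},\qquad r_M\ge\left(1+\sqrt{\overline E/(lR^2)}\right)^{-2}.
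$$

*Transient growth and instability.* As $x_0\to0$, the bound of [1, Proposition 1] tends to

$$
c=\overline w^2\|U\|_1^2\left(\int_0^{t_f}\|e^{At}\|_\infty dt\right)^2\operatorname{tr}W^{-1},
$$

where $U$ is orthogonal, so that $\|U\|_1\ge1$. Take $B=I_2$ and

$$
A_1=\begin{bmatrix}-1&k\\0&-1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
$$

In both cases $\tau=4$ and $\operatorname{tr}W^{-1}\ge1/W_{22}\ge2$. For $A_1$ we get $c\ge2\overline w^2k^2(\int_0^{t_f}te^{-t}dt)^2$, which is unbounded in $k$. For $A_2$ we get $c\ge2\overline w^2(e^{t_f}-1)^2$. In contrast, (11) gives $E_0\le2\overline w^2\min\{t_f,28\}$ for both systems, and (9) shows that this is within a factor $2\pi^2$ of the truth.

*Decay rates do not determine the reserve.* The spectrum $\{-1,\dots,-1\}$ has $\tau=2n$. For even $n$, the spectrum $\{-1\pm ik:1\le k\le n/2\}$ has the same real parts, but comparison with an integral gives $\tau\le2+2\pi$. By (1), for a common $B$ and $t_f\ge n$, the least possible reserves differ by a factor of order $n$.

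*Diagonal systems.* The matrices $A_\varepsilon$ of Lemma 6 may have very large norm, but (9) can also be nearly tight for ordinary systems. If $B=I$ and $A$ is real, diagonal and invertible, then

$$
E_0=\overline w^2\sum_k\frac2{|\lambda_k|}\tanh\frac{|\lambda_k|t_f}2 .
$$

As $t_f\to\infty$ this tends to $\overline w^2\tau$, which is within a factor $\pi/2$ of (9).

*The ADMIRE model.* The aircraft model in [1] has $\tau\approx12.9$ s, $\alpha\approx0.026$ and $\beta\approx1.36$. For $t_f=5$ s and $\overline w=1$, our bounds on $E_0$ are approximately $0.068$ and $6.8$. Most of this gap is the factor $\beta/\alpha\approx52$. By Proposition 3, bounds that use only $B$, the spectrum and the horizon cannot remove that factor.

## VII. Concluding Remarks

For every controllable linear system, the reserve is bounded below by a multiple of the smaller of the horizon and the peak delay, and the constant in (9) is optimal for each number of inputs. For fully actuated systems, the same time scale bounds the reserve from above, regardless of instability or transient growth. The spectrum and the input matrix determine both ends of the range of reserves up to universal constants. The best upper constant in (12) remains open, as does the least possible reserve when $\|A\|$ is also constrained.
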